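# Exact weighting for least squares problems with hierarchically block separable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem whose matrix $A$ is hierarchically block separable (HBS) can be embedded in a larger sparse one with equality constraints, which have been enforced through a large weight and an iteration. We show that neither is necessary. Every HBS representation admits finite weight matrices, one per tree node, for which the unconstrained sparse problem reproduces exactly the solutions and residual norm of the dense one. If the representation is orthonormal and has depth $\lambda$, and $A$ has full column rank and unit norm, then one sweep through the tree yields weights of norm $O(\sqrt\lambda)$ and a sparse matrix of condition number at most $32\lambda(\kappa(A)+1)$. Small backward errors in the sparse problem are then magnified by only $O(\lambda)$, independently of $\kappa(A)$. A logarithmic loss is unavoidable: for an explicit $N\times N$ matrix of HBS rank one with any prescribed $\kappa(A)\ge6$, every exact embedding with at most $\nu$ nonzeros per row and column has condition number $\Omega(\kappa(A)\log N/\log\nu)$. Finally, on uniform trees in fixed dimension, we factor every matrix with fast multipole structure into three HBS matrices of comparable rank, which extends the conditioning and error bounds, up to constants, to that class.

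## 1. Introduction

Many fitting tasks, from radial basis function approximation to the recovery of charges from their field, lead to a linear least squares problem
$$\min_x\|Ax-b\|, \tag{1.1}$$
where $A\in\mathbb C^{M\times N}$ is dense but has low-rank off-diagonal blocks. Here $\|\cdot\|$ is the Euclidean or spectral norm, and we write $\kappa(A)=\|A\|\|A^+\|$. If $A$ is hierarchically block separable (HBS) [8], then the intermediate quantities $z$ of its fast multiplication algorithm can be treated as unknowns. This turns $Ax=b$ into a sparse system $\mathbf M(x,z)=Pb$, where $P$ pads $b$ with zeros [5].

Ho and Greengard [11] observed that (1.1) then becomes a sparse least squares problem in which the equations defining $z$ are equality constraints. They multiply these by a weight $\tau\approx1.7\times10^5$, compute a sparse QR factorization, and remove the remaining bias by deferred correction [2]. This lets general-purpose sparse software do most of the work, but it leaves two difficulties:

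(i) The method is only semi-direct, and the guarantee for its iteration requires that the problem not be too ill-conditioned. Its authors regard this as perhaps its main weakness.

(ii) The effect of the embedding on conditioning is left open. The estimate $\kappa(\mathbf M)=O(\kappa(A))$ is suggested in [11] on the basis of experiments and an informal argument for square matrices.

The first difficulty may seem inherent, since a quadratic penalty generally enforces a constraint only as $\tau\to\infty$. However, $z$ is discarded in the end, so the constraints need not hold. Can finite weights violate them and still produce the right $x$?

In this paper, we show that they can, provided that the weights are small matrices instead of a scalar. Call $(\mathbf A,\mathbf P)$ an *exact embedding* of $A$ if
$$\min_z\|\mathbf A(x,z)-\mathbf Pb\|=\|Ax-b\|\quad\text{for all }x\text{ and }b. \tag{1.2}$$
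For every HBS representation, we give in closed form a block diagonal $W$ such that $(W\mathbf M,WP)$ is exact, and for minimal representations we find all such $W$ (Theorem 3.2). For orthonormal representations with $\|A\|=1$, we construct weights with the properties in Table 1 (Theorems 3.3 and 4.2). The result is a direct solver with the same unknowns and asymptotic cost as that of [11].

*Table 1. Exact weighting of an orthonormal HBS representation of depth $\lambda$, for $A$ of full column rank with $\|A\|=1$.*

| Quantity | Upper bound |
|---|---|
| Norm of the weights | $\sqrt{32\lambda}$ |
| Condition number of $W\mathbf M$ | $32\lambda(\kappa(A)+1)$ |
| Magnification of backward errors below $1/(128\lambda)$ | $128\lambda$ |

For bounded rank and leaf size on binary trees of logarithmic depth, this condition number has the best possible worst-case order among *all* exact embeddings of bounded row and column sparsity, however many unknowns they introduce (Theorem 5.1). The same order is attainable for the matrices of the fast multipole method (FMM) on uniform trees in any fixed dimension (Theorem 6.3). As for (ii), we show that $\kappa(\mathbf M)=O(\lambda\kappa(A))$ under the hypotheses of Table 1, whereas interpolative bases can give $\kappa(\mathbf M)\ge N/2$ when $\kappa(A)=2$.

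The closest earlier work is matrix stretching, introduced by Grcar [9] for square systems and developed for least squares by Adlers and Björck [1] and Scott and Tůma [15]. There, a dense row is split into a chain of $m$ sparse rows, each scaled by $\sqrt m$, and the solution is preserved. Each auxiliary unknown in such a chain serves one row of $A$. In an HBS embedding it serves many, and our weights must cancel the resulting correlations. The conditioning of square hierarchical embeddings is discussed by Sushnikova and Oseledets [16], who report that it is typically much worse than that of $A$, and by Tang and Lai [18], who study a regularized formulation. We know of no earlier exact weighting for HBS embeddings, nor of a lower bound covering all sparse embeddings.

Direct least squares solvers based on specialized URV factorizations are also available [19, 21], and we do not improve their operation counts. Our results concern the embedding itself, which can be handed to any sparse least squares solver. Ideas taken from statistics, control theory, and harmonic analysis are credited where they are used.

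Section 2 reviews HBS matrices, and section 3 constructs the weights. Section 4 gives the algorithm and its error analysis. Section 5 contains the operation counts and the lower bound, section 6 treats FMM matrices, and section 7 closes with extensions and limitations.

## 2. HBS matrices

In this section, we restate the HBS format and its sparse embedding [5, 8, 11] one tree node at a time.

### 2.1. Multilevel representation

Consider a tree with its root at level $0$ and its leaves at levels between $1$ and $\lambda$. Each node $t$ has row and column index sets $I_t$ and $J_t$, possibly empty, which are partitioned among its children. The root has all indices. We write $s\prec t$ if $s$ is a proper descendant of $t$, let $c$ range over the children of the node under discussion, and put $A_t=A(I_t,J_t)$.

**Definition 2.1 (HBS representation).** An *HBS representation* of $A$ consists of matrices
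$$D_t\in\mathbb C^{m_t\times n_t},\qquad L_t\in\mathbb C^{m_t\times k_t^{\rm r}},\qquad R_t\in\mathbb C^{k_t^{\rm c}\times n_t},$$
with $k_t^{\rm r}=k_t^{\rm c}=0$ at the root, such that $A_t=D_t$ at each leaf and
$$A_t=\operatorname{diag}(A_c)+\hat U_tD_t\hat V_t^*$$
at every other node. Here $U_t=\hat U_tL_t$ and $V_t=\hat V_tR_t^*$, where $\hat U_t$ and $\hat V_t$ are identities at a leaf and equal $\operatorname{diag}(U_c)$ and $\operatorname{diag}(V_c)$ otherwise.

The representation is *orthonormal* if $L_t^*L_t=I$ and $R_tR_t^*=I$ for all $t$. It is *minimal* if $k_t^{\rm r}$ and $k_t^{\rm c}$ are the ranks of $A(I_t,\overline{J_t})$ and $A(\overline{I_t},J_t)$, respectively, where bars denote complements. The largest of these ranks is the *HBS rank*.

Taking $U_t$ and $V_t$ to be orthonormal bases for the ranges of $A(I_t,\overline{J_t})$ and $A(\overline{I_t},J_t)^*$ gives a minimal orthonormal representation. Any representation can be made orthonormal by QR factorizations from the leaves up. Note also that $D_t^*,R_t^*,L_t^*$ represent $A^*$.

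**Lemma 2.2.** *Fix a node $t$ and vectors $x\in\mathbb C^{J_t}$, $y\in\mathbb C^{k_t^{\rm r}}$. Put $x_s=V_s^*x(J_s)$ for $s\preceq t$. Starting from $y_t=y$, define $(y_c)_c=D_s(x_c)_c+L_sy_s$ at each nonleaf $s\preceq t$. Then*
$$(A_tx+U_ty)(I_s)=A_sx(J_s)+U_sy_s\qquad(s\preceq t). \tag{2.1}$$
*If the representation is orthonormal and $\|A\|\le1$, then*
$$\sum_{s\prec t}\left(\|x_s\|^2+\|y_s\|^2\right)\le\lambda\left(\|x\|^2+(2\|x\|+\|y\|)^2\right). \tag{2.2}$$

*Proof.* By Definition 2.1, $A_sx(J_s)+U_sy_s=\operatorname{diag}(A_c)x(J_s)+\hat U_s(y_c)_c$, so (2.1) follows by induction down the tree. Nodes on one level have disjoint index sets. Summing over one level therefore gives $\sum\|x_s\|^2\le\|x\|^2$ and, by (2.1),
$$\Big(\sum\|y_s\|^2\Big)^{1/2}\le\|A_tx+U_ty\|+\|x\|\le2\|x\|+\|y\|.$$
There are at most $\lambda$ levels below $t$. ∎

### 2.2. Structured sparse embedding

Now regard $z=(y_t,x_t)_t$, with $t$ ranging over the nonroot nodes, as a vector of unknowns. Put $\hat x_t=x(J_t)$ and $\hat y_t=b(I_t)$ at a leaf, and $\hat x_t=(x_c)_c$ and $\hat y_t=(y_c)_c$ otherwise. The residual at node $t$ is
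$$e_t=\begin{bmatrix}D_t\hat x_t+L_ty_t-\hat y_t\\ R_t\hat x_t-x_t\end{bmatrix}. \tag{2.3}$$
Stacking these gives $e=Fx+Gz-Pb$. Up to permutations, $\mathbf M=[F\ \ G]$ is the sparse matrix of [11].

For given $x$, the equations $e=0$ determine the $x_t$ from the leaves up, then the $y_t$ from the root down, and finally $b$, which equals $Ax$ by (2.1). Writing $z=Zx$ for this solution, we have
$$[G\ \ P]\text{ is square and invertible},\qquad F=PA-GZ. \tag{2.4}$$
For an orthonormal representation with $\|A\|\le1$, (2.2) gives $\|Z\|^2\le5\lambda$.

We will also need the adjoints. Let $\mu=(\mu_t)_t$, with $\mu_t=(\hat p_t,q_t)$ partitioned like $e_t$, and set
$$\hat q_t=D_t^*\hat p_t+R_t^*q_t,\qquad a_t=(L_t^*\hat p_t,\ q_t).$$
For a child $c$ of $t$, let $a_c'$ be the part of $(\hat p_t,\hat q_t)$ that belongs to $c$. Thus $a_c$ depends only on $\mu_c$, and $a_c'$ only on $\mu_t$. At the root, both vectors are empty. Collecting terms in $\mu^*e$ shows that
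$$P^*\mu=(\hat p_t)_{t\text{ leaf}},\qquad F^*\mu=(\hat q_t)_{t\text{ leaf}},\qquad(G^*\mu)_t=\begin{bmatrix}I&\\&-I\end{bmatrix}(a_t-a_t'). \tag{2.5}$$

## 3. Weighted least squares

We now look for invertible weights $W=\operatorname{diag}(W_t)$ such that minimizing $\|We\|$ solves (1.1). It is convenient to work with $S=(W^*W)^{-1}$. For Hermitian $H$, we write $H[v]=v^*Hv$.

### 3.1. Exact weights

The first step is a form of the classical fact that different covariance matrices can produce the same least squares estimate [14].

**Lemma 3.1.** *Let $F,G,P$ be any matrices satisfying (2.4) for some $Z$. Then $(W[F\ \ G],WP)$ is an exact embedding of $A$ if and only if*
$$S[\mu]=\|P^*\mu\|^2\quad\text{for all }\mu\in\ker G^*. \tag{3.1}$$

*Proof.* Put $r=Ax-b$. By (2.4), $\min_z\|We\|$ is the distance from $WPr$ to the range of $WG$. This is the maximum of $|w^*WPr|$ over $w\in\ker(WG)^*$ with $\|w\|\le1$. Substituting $\mu=W^*w$ turns it into
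$$\max\{|(P^*\mu)^*r|:\ G^*\mu=0,\ S[\mu]\le1\}.$$
By (2.4), $P^*$ maps $\ker G^*$ bijectively onto $\mathbb C^M$. The maximum is therefore the dual of the norm $P^*\mu\mapsto S[\mu]^{1/2}$, evaluated at $r$. One of these norms is the Euclidean norm exactly when the other is. ∎

The singular matrix $PP^*$ satisfies (3.1) and corresponds to infinite weight on the constraints. Since $a_t=a_t'$ on $\ker G^*$, we may move any quadratic form in this vector between a node and its parent without affecting (3.1). Given Hermitian matrices $\Lambda_t$ of order $k_t^{\rm r}+k_t^{\rm c}$, we accordingly define $S=\operatorname{diag}(S_t)$ by
$$S_t[\mu_t]=\begin{cases}\|\hat p_t\|^2-\Lambda_t[a_t]&\text{if }t\text{ is a leaf},\\ \sum_c\Lambda_c[a_c']-\Lambda_t[a_t]&\text{otherwise}.\end{cases} \tag{3.2}$$
The $\Lambda_t$ play the role of supply rates in the theory of interconnected dissipative systems [13, 20].

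**Theorem 3.2.** *Let $A$ have any HBS representation.*

(i) *If all $S_t$ in (3.2) are positive definite and $W_t^*W_t=S_t^{-1}$, then $(W\mathbf M,WP)$ is an exact embedding of $A$.*

(ii) *Let $\gamma\ge1$ bound all $\|D_t\|,\|L_t\|,\|R_t\|$, and put $\theta=1/(4\gamma^2)$. Then all $S_t$ are positive definite for the choice*
$$\Lambda_t=\operatorname{diag}(\theta^{\lambda+1-l}I,\ -\theta^{\lambda+l}I),\qquad l=\text{the level of }t.$$

(iii) *If the representation is minimal, then every exact weighting $W=\operatorname{diag}(W_t)$ arises as in* (i).

*Proof.* (i) Summing (3.2) gives
$$S[\mu]=\|P^*\mu\|^2+\sum_t\left(\Lambda_t[a_t']-\Lambda_t[a_t]\right), \tag{3.3}$$
so (3.1) follows from (2.5).

(ii) We have $\theta\|L_t^*\hat p_t\|^2\le\frac14\|\hat p_t\|^2$ and $\theta\|\hat q_t\|^2\le\frac12(\|\hat p_t\|^2+\|q_t\|^2)$. At a nonleaf on level $l$, therefore,
$$\begin{aligned}S_t[\mu_t]&=\theta^{\lambda-l}\left(\|\hat p_t\|^2-\theta\|L_t^*\hat p_t\|^2\right)+\theta^{\lambda+l}\left(\|q_t\|^2-\theta\|\hat q_t\|^2\right)\\&\ge\tfrac14\theta^{\lambda-l}\|\hat p_t\|^2+\tfrac12\theta^{\lambda+l}\|q_t\|^2.\end{aligned}$$
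At a leaf, $S_t[\mu_t]\ge\frac34\|\hat p_t\|^2+\theta^{\lambda+l}\|q_t\|^2$.

(iii) For $\mu\in\ker G^*$ and $r=P^*\mu$, put
$$h_t(\mu)=\|r(I_t)\|^2-\sum_{s\preceq t}S_s[\mu_s].$$
By (3.1), $h_{\rm root}=0$. Suppose that $\mu,\tilde\mu\in\ker G^*$ have the same $a_t$. Replacing $\mu$ by $\tilde\mu$ on the subtree of $t$ gives another element of $\ker G^*$ and changes $h_{\rm root}$ by $h_t(\tilde\mu)-h_t(\mu)$. This difference must vanish, so $h_t(\mu)=\Lambda_t[a_t]$ for some Hermitian $\Lambda_t$. Hence (3.2) holds for every $\mu_t$ that occurs in $\ker G^*$.

By Lemma 2.2 for $A^*$, these are given by $\hat p_t=\hat U_t^*r(I_t)$ and $V_tq_t=A(\overline{I_t},J_t)^*r(\overline{I_t})$, with $r$ arbitrary. By minimality, $\hat U_t$ and $V_t$ have full column rank, and $V_t$ has the same range as $A(\overline{I_t},J_t)^*$. Thus every $\mu_t$ occurs. ∎

### 3.2. Well-conditioned weights

The weights in (ii) can grow exponentially with the depth. To do better, we let each node keep a small margin of positivity and pass the rest to its parent. Put $\delta=1/(32\lambda)$ and define, from the leaves up,
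$$f_t(\mu_t)=\begin{cases}\frac12\|\hat p_t\|^2-\frac1{16}\|\hat q_t\|^2&\text{if }t\text{ is a leaf},\\ \sum_c\left(\Lambda_c[a_c']-\delta\|a_c'\|^2\right)&\text{otherwise},\end{cases} \tag{3.4}$$
$$\Lambda_t[(p,q)]=\min_{L_t^*\hat p=p}f_t(\hat p,q)-\delta\|(p,q)\|^2. \tag{3.5}$$
This is a Riccati-type recursion. Each step takes one Schur complement, with respect to the component of $\hat p$ in $\ker L_t^*$.

**Theorem 3.3.** *Let the representation be orthonormal with $\|A\|\le1$. Then (3.4)–(3.5) is well defined, and the resulting $S_t$ are positive definite. The corresponding exact weights satisfy*
$$\|W\|\le\sqrt{32\lambda},\quad\|WP\|\le\sqrt2,\quad\|WF\|\le4,\quad\|W\mathbf M\|\le8\sqrt\lambda, \tag{3.6}$$
*and, for all $x$, $z$, and $b$,*
$$\|(x,z)\|\le4\sqrt\lambda\,\big(\|x\|+\|W(Fx+Gz-Pb)\|\big). \tag{3.7}$$

*Proof.* We first identify and bound the $\Lambda_t$. For $r\in\mathbb C^{I_t}$ and $q\in\mathbb C^{k_t^{\rm c}}$, let $(p_s,q_s)$ be the vectors that Lemma 2.2, applied to $A^*$, associates with $(r,q)$. In particular, $p_s=U_s^*r(I_s)$. Define
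$$\Phi_t(r,q)=\tfrac12\|r\|^2-\tfrac1{16}\|A_t^*r+V_tq\|^2-2\delta\sum_{s\prec t}\|(p_s,q_s)\|^2.$$
By (2.2), the sum is at most $5\lambda\|r\|^2$ if $q=0$, and at most $\lambda(6\|r\|^2+5\|q\|^2)$ in general. The corresponding bounds for $\|A_t^*r+V_tq\|^2$ are $\|r\|^2$ and $2\|r\|^2+2\|q\|^2$. Since $2\delta\lambda=1/16$,
$$\Phi_t(r,0)\ge\tfrac18\|r\|^2,\qquad-\tfrac7{16}\|q\|^2\le\Phi_t(r,q)\le\tfrac12\|r\|^2. \tag{3.8}$$
Thus $\Phi_t$ is a strictly convex quadratic in $r$. We claim that
$$f_t(\hat p,q)=\min_{\hat U_t^*r=\hat p}\Phi_t(r,q),\qquad\Lambda_t[(p,q)]+\delta\|(p,q)\|^2=\min_{U_t^*r=p}\Phi_t(r,q). \tag{3.9}$$

Because $U_t=\hat U_tL_t$, the first identity implies the second, as well as the existence of the minimum in (3.5). The first is immediate at a leaf. At any other node, (2.1) gives
$$\Phi_t(r,q)=\sum_c\left(\Phi_c(r(I_c),q_c)-2\delta\|(p_c,q_c)\|^2\right),$$
where $(p_c,q_c)=a_c'$ is determined by $(\hat p,q)$. Minimizing separately over each $r(I_c)$ and using the second identity for the children yields (3.4). This proves the claim by induction.

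By (3.8) and (3.9), with the trial vector $r=U_tp$ for the upper bound, the eigenvalues of $\Lambda_t$ lie in $[-\frac7{16}-\delta,\frac12]$. Hence $\|\Lambda_t\|\le\frac12$.

Next, (3.5) gives $\Lambda_t[a_t]\le f_t(\mu_t)-\delta\|a_t\|^2$. This also holds at the root, where it reads $0\le f_t$ and follows from (3.8) and (3.9). Substituting into (3.2) and summing, we obtain
$$S[\mu]\ge\tfrac12\|P^*\mu\|^2+\tfrac1{16}\|F^*\mu\|^2+\delta\sum_t\left(\|a_t\|^2+\|a_t'\|^2\right). \tag{3.10}$$
Every entry of $\mu$ appears in $P^*\mu$ or in some $a_t$ or $a_t'$, so $S\succeq\delta I$. By (2.5), the last sum is at least $\frac12\|G^*\mu\|^2$, so also $S\succeq\frac\delta2\mathbf M\mathbf M^*$. An inequality $S\succeq\alpha XX^*$ is equivalent to $\|WX\|\le\alpha^{-1/2}$, and (3.6) follows.

Finally, let $e=Fx+Gz-Pb$ and $\zeta=z-Zx$, so that $e=G\zeta+P(Ax-b)$. By (2.4), there is a $\mu$ with $G^*\mu=\zeta$ and $P^*\mu=0$. From (3.3), (2.5), and (3.10),
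$$S[\mu]=\operatorname{Re}\sum_t(a_t'-a_t)^*\Lambda_t(a_t'+a_t)\le\tfrac12\|\zeta\|\left(2S[\mu]/\delta\right)^{1/2}.$$
Thus $S[\mu]^{1/2}\le4\sqrt\lambda\|\zeta\|$, and
$$\|\zeta\|^2=\mu^*e\le S[\mu]^{1/2}\|We\|\le4\sqrt\lambda\,\|\zeta\|\|We\|.$$
Together with $\|(x,Zx)\|\le\sqrt{1+5\lambda}\,\|x\|$, this gives (3.7). ∎

*Remark.* By (3.8) and (3.9), the block inverted in (3.5) has eigenvalues in $[\frac18,\frac12]$, however ill-conditioned $A$ may be.

*Remark.* Weights of size $\sqrt\lambda$ are necessary for any orthonormal representation with all leaves on level $\lambda$ and $k_t^{\rm r}>0$ for some $t$ on level $1$. Take $\mu\in\ker G^*$ with $P^*\mu$ a unit vector in the range of $U_t$. The $\hat p_s$ on each level then have total norm $1$, so (3.1) gives $1=S[\mu]\ge(\lambda+1)/\|W\|^2$.

## 4. Algorithm

We can now state the solver. Write $\mathbf A=[\mathbf F\ \ \mathbf G]$, where $\mathbf G$ acts on $z$. For the embeddings above, $[\mathbf G\ \ \mathbf P]$ is square and $\mathbf G$ has full column rank, so $\ker\mathbf G^*$ has dimension $M$. Let $\Pi$ be the orthogonal projector onto this kernel and put $Q=\Pi\mathbf P$. Then (1.2) says that $\|\Pi\mathbf Fx-Qb\|=\|Ax-b\|$. Taking $x=0$ and then $b=Ax$ shows that the columns of $Q$ are an orthonormal basis for $\ker\mathbf G^*$ and that $\Pi\mathbf F=QA$. Hence
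$$Q^*\mathbf P=I,\qquad Q^*\mathbf F=A. \tag{4.1}$$

### 4.1. Overdetermined systems

Let $A$ have full column rank and be given in HBS form. The precomputation phase is as follows:

1. Orthonormalize the representation and scale the problem so that $\|A\|\le1$.
2. From the leaves up, compute $\Lambda_t$ by (3.4)–(3.5) and $S_t$ by (3.2). Let $W_t$ be the inverse of the lower Cholesky factor of $S_t$.
3. Compute a sparse QR factorization of $\mathbf A=W\mathbf M$.

The solution phase is a single least squares solve with right-hand side $WPb$. By (1.2), the $x$-part of the result is $A^+b$.

*Remark.* Step 1 needs only an upper bound on $\|A\|$. Overestimating by a factor $\alpha$ multiplies the relative bounds in Theorem 4.2 by at most $\alpha$. In an orthonormal representation, $\|D_t\|\le2\|A\|$, so the sum over levels of $\max_t\|D_t\|$ is always an upper bound with $\alpha\le2(\lambda+1)$.

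### 4.2. Underdetermined systems

If $A$ has full row rank, construct $(\mathbf A,\mathbf P)$ for $A^*$ and compute the minimum-norm solution $w$ of $\mathbf A^*w=(b,0)$. The second block equation means that $w=Qx$ for some $x$. By (4.1), we then have $\mathbf F^*w=Ax$, $\mathbf P^*w=x$, and $\|w\|=\|x\|$. Hence $\mathbf P^*w=A^+b$.

### 4.3. Error analysis

We isolate the properties needed, since they will be used again in section 6.

**Definition 4.1.** An exact embedding is *$K$-stable*, where $K\ge2$, if $[\mathbf G\ \ \mathbf P]$ is square, $\|\mathbf P\|\le2$, and
$$\|\mathbf A\|\,\|(x,z)\|\le K\big(\|x\|+\|\mathbf A(x,z)-\mathbf Pb\|\big)\quad\text{for all }x,z,b. \tag{4.2}$$

By (3.6) and (3.7), the embedding of Theorem 3.3 is $32\lambda$-stable.

**Theorem 4.2.** *Let $0<\|A\|\le1$, and let $(\mathbf A,\mathbf P)$ be a $K$-stable exact embedding of $A$.*

(i) *If $A$ has full column rank, then so does $\mathbf A$, and $\kappa(\mathbf A)\le K(\|A^+\|+1)$.*

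(ii) *Suppose that $(\tilde x,\tilde z)$ minimizes $\|(\mathbf A+\Delta\mathbf A)(x,z)-(\mathbf Pb+\Delta\mathbf b)\|$, where $\|\Delta\mathbf A\|\le\epsilon\|\mathbf A\|$, $\|\Delta\mathbf b\|\le\epsilon\|\mathbf Pb\|$, and $\epsilon K<1$. Then $\tilde x$ minimizes $\|\tilde Ax-\tilde b\|$ for some $\tilde A$ and $\tilde b$ with*
$$\|\tilde A-A\|\le4K\epsilon,\qquad\|\tilde b-b\|\le4K\epsilon\|b\|.$$

*Proof.* (i) By (1.2), $\|x\|\le\|A^+\|\|\mathbf A(x,z)\|$. Insert this in (4.2) with $b=0$.

(ii) Write $\mathbf A+\Delta\mathbf A=[\tilde{\mathbf F}\ \ \tilde{\mathbf G}]$. Taking $x=0$ and $b=0$ in (4.2) shows that $\mathbf G$ has full column rank, so that (4.1) applies, and that
$$\|(\tilde{\mathbf G}-\mathbf G)z\|\le\epsilon K\|\mathbf Gz\|.$$
Thus $\tilde{\mathbf G}$ also has full column rank, and the principal angles between the two ranges have sines at most $\epsilon K$. The same holds for their orthogonal complements. Rotating principal vectors gives an orthonormal basis $\tilde Q$ of $\ker\tilde{\mathbf G}^*$ with $\|\tilde Q-Q\|\le\sqrt2\,\epsilon K$. By (4.1),
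$$\|\tilde Q^*\mathbf P-I\|\le2\sqrt2\,\epsilon K.$$

Eliminating $z$ from the perturbed problem leaves the matrix $\tilde A=\tilde Q^*\tilde{\mathbf F}$ and right-hand side $\tilde b=\tilde Q^*(\mathbf Pb+\Delta\mathbf b)$. The latter satisfies $\|\tilde b-b\|\le(2\sqrt2K+2)\epsilon\|b\|\le4K\epsilon\|b\|$.

For the former, $\Pi\mathbf F=QA$ implies $\mathbf F=\mathbf PA-\mathbf GZ$ for some $Z$, and (4.2) with $b=Ax$ gives $\|\mathbf A\|\|(x,Zx)\|\le K\|x\|$. Since $\tilde Q^*\tilde{\mathbf G}=0$,
$$\tilde Ax=\tilde Q^*(\mathbf A+\Delta\mathbf A)(x,Zx)=\tilde Q^*\mathbf PAx+\tilde Q^*\Delta\mathbf A(x,Zx).$$
Therefore $\|\tilde A-A\|\le(2\sqrt2+1)K\epsilon$. ∎

Part (ii) makes no assumption on the conditioning or even the rank of $A$. It shows that any normwise backward stable solver for the sparse problem, such as Householder QR [10, Chapter 20], is backward stable for (1.1). Rounding errors made in forming $\mathbf A$ and $\mathbf Pb$ must be included in $\epsilon$; we do not estimate them here.

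*Remark.* We can also answer the question about the unweighted matrix. By (2.3), $\mathbf M$ is the difference of a permuted block diagonal matrix and a partial permutation. In the orthonormal case with $\|A\|=1$, the blocks have norm at most $3$, so $\|\mathbf M\|\le4$. For $A$ of full column rank, (1.2), (3.6), and (3.7) then give
$$\kappa(\mathbf M)\le4\cdot4\sqrt\lambda\cdot\sqrt{32\lambda}\,(\kappa(A)+1)\le91\lambda(\kappa(A)+1).$$
Orthonormality cannot be dropped. Let $A=\frac12(I+\mathbf 1\mathbf 1^*/N)$ on a perfect binary tree with equal leaves, so that $\kappa(A)=2$. The interpolative bases $U_t=V_t$ are vectors of ones. Solve the sparse system whose right-hand side is $1$ in the root equation for a child $c$ and zero elsewhere. Then $Ax$ is the indicator $\mathbf 1_c$ of $I_c$, so $x_c=\mathbf 1_c^*A^{-1}\mathbf 1_c\ge N/2$. As $\|\mathbf M\|\ge1$, we get $\kappa(\mathbf M)\ge N/2$.

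## 5. Complexity analysis

In this section, we count operations and then determine how much conditioning must be given up for a prescribed sparsity.

### 5.1. Weighting and QR factorization

Let $\omega_t=m_t+n_t+k_t^{\rm r}+k_t^{\rm c}$. Given a bound on $\|A\|$, steps 1 and 2 cost $O(\omega_t^3)$ at node $t$. Block row $t$ of $\mathbf A$ involves at most $\omega_t$ unknowns, and each unknown occurs in at most two block rows.

For the QR factorization, proceed from the leaves up. At node $t$, stack block row $t$ with the triangular remainders from its children, order the unknowns $(y_t,x_t)$ last, and triangularize. Pass the trailing triangle to the parent. The stacked matrix has at most $2\omega_t$ rows and $\omega_t$ columns.

Precomputation thus costs $O(\sum_t\omega_t^3)$, and each solve costs $O(\sum_t\omega_t^2)$. These are the sums evaluated in [11, section 5]. Under the rank estimates used there for uniformly distributed data in one, two, and three dimensions with $M\ge N$, precomputation costs $O(M+N)$, $O(M+N^{3/2})$, and $O(M+N^2)$, respectively.

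### 5.2. A lower bound

For $N\ge2$ and $\kappa\ge1$, let
$$A=I-(1-\kappa^{-1})vv^*,\qquad v_1=\frac1{\sqrt2},\qquad v_2=\dots=v_N=\frac1{\sqrt{2(N-1)}}. \tag{5.1}$$
Then $\|A\|=1$, $\kappa(A)=\kappa$, and $A$ has HBS rank at most one on every tree with $I_t=J_t$. Zero rows may be appended to make it rectangular. The next theorem uses only the case $b=0$ of (1.2) and allows it to hold approximately.

**Theorem 5.1.** *Let $A$ be given by (5.1). Let $\mathbf A$ be a matrix of any size, with at most $\nu\ge2$ nonzeros in each row and column, such that for some $\beta\ge1$,*
$$\|Ax\|\le\min_z\|\mathbf A(x,z)\|\le\beta\|Ax\|\quad\text{for all }x.$$
*Then*
$$\kappa(\mathbf A)\ge\left(\frac{\kappa}{3\beta}-1\right)\frac{\log(N/2)}{2\log\nu}.$$

The proof uses the locality of well-conditioned sparse matrices, familiar from decay estimates for inverses [6].

*Proof.* Call two columns of $\mathbf A$ adjacent if they have nonzeros in a common row. Let $\ell(j)\in[0,\infty]$ be the graph distance from column $1$ to column $j$. Put
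$$h=1+\left\lfloor\frac{\log(N/2)}{2\log\nu}\right\rfloor,\qquad\chi_j=\max\{1-\ell(j)/h,\ 0\}.$$
At most $(1+\nu(\nu-1))^{h-1}\le N/2$ columns have $\chi_j\ne0$.

Within a nonzero row $i$, the distances $\ell(j)$ take at most two values, which are consecutive. Let $\ell'(i)$ be the smaller, with $\ell'(i)=\infty$ for a zero row, and define $\chi_i'$ from it in the same way. Set $X=\operatorname{diag}(\chi_j)$ and $X'=\operatorname{diag}(\chi_i')$. Then $h(X'\mathbf A-\mathbf AX)$ retains exactly those entries of $\mathbf A$ for which $\ell(j)=\ell'(i)+1\le h$. Grouped by $\ell'(i)$, these form submatrices of $\mathbf A$ with disjoint rows and columns. Hence
$$\|X'\mathbf A-\mathbf AX\|\le\|\mathbf A\|/h.$$

Every null vector of $\mathbf A$ has zero $x$-part. We can therefore choose $\mathbf v=(v,z)$ orthogonal to $\ker\mathbf A$ with $\|\mathbf A\mathbf v\|\le\beta/\kappa$. Since $\|\mathbf v\|\le\|\mathbf A^+\|\|\mathbf A\mathbf v\|$,
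$$\|\mathbf AX\mathbf v\|\le\|\mathbf A\mathbf v\|+\frac{\|\mathbf A\|\|\mathbf v\|}{h}\le\frac\beta\kappa\left(1+\frac{\kappa(\mathbf A)}h\right).$$

On the other hand, the $x$-part of $X\mathbf v$ is $u=(\chi_jv_j)_{j\le N}$. We have $\chi_1=1$, while $\chi_j=0$ for at least $N/2$ indices $j\le N$. Thus
$$\|\mathbf AX\mathbf v\|^2\ge\|Au\|^2\ge\|u\|^2-|v^*u|^2=\sum_{i<j\le N}v_i^2v_j^2(\chi_i-\chi_j)^2\ge\frac12\cdot\frac14>\frac19.$$
Comparing the two estimates gives $\kappa(\mathbf A)\ge h(\kappa/(3\beta)-1)$, which implies the claim. ∎

The dependence on $\kappa$, $N$, and $\nu$ is sharp.

**Corollary 5.2.** *Let $A$ have full column rank and unit norm, with bounded HBS rank and leaf size on a binary tree of depth $O(\log N)$. For every $\nu$ between a sufficiently large constant and $N$, there is an exact embedding with at most $\nu$ nonzeros per row and column and*
$$\kappa(\mathbf A)=O\left(\kappa(A)\frac{\log N}{\log\nu}\right).$$
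*For the matrices (5.1) with $\kappa\ge6$, no exact embedding of this sparsity achieves a smaller order.*

*Proof.* Keep only the root, the leaves, and the levels divisible by $j$. The new tree has depth at most $\lceil\lambda/j\rceil$, and the HBS rank does not increase. A minimal orthonormal representation on it has $\omega_t=O(2^j)$. Take $j=\log_2\nu-O(1)$ and apply Theorems 3.3 and 4.2. The last assertion is Theorem 5.1 with $\beta=1$. ∎

## 6. FMM matrices

For singular kernels in two or more dimensions, HBS ranks grow with $N$, while the ranks of well-separated blocks stay bounded at fixed precision. We now construct embeddings whose sparsity depends only on the latter. In this section, implied constants depend only on the dimension $d$.

Attach each row and column of $A$ to a point of $[0,1)^d$. By a *box* we mean a half-open dyadic subcube on one of the levels $0,\dots,\lambda$. For a box $t$, let $3t$ be the concentric half-open cube with three times the side length.

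**Definition 6.1.** The matrix $A$ is an *FMM matrix of rank $k$* if each box on level $\lambda$ holds at most $k$ rows and $k$ columns, and if for every box $t$ the following two submatrices have rank at most $k$: that with rows in $t$ and columns outside $3t$, and that with columns in $t$ and rows outside $3t$.

The interactions no longer form a tree, so section 3 does not apply directly. We get around this by a factorization. It combines the multilevel orthogonal bases of [3, 17] with the shifted grids of Chan [4], in the spirit of dyadic representations of singular integrals [12].

**Theorem 6.2.** *Every FMM matrix $A$ of rank $k$ can be written as*
$$A=4^dB_3B_2B_1,\qquad\|B_1\|,\|B_3\|\le1,\qquad\|B_2\|\le\|A\|.$$
*Each $B_j$ has HBS rank and leaf size $O(k)$ on its own tree, which has depth at most $\lambda+1$, $O(2^{d\lambda})$ nodes, and $O(1)$ children per node.*

*Proof.* We begin with the bases. Let $\mathcal U_t\subseteq\mathbb C^{I_t}$ be the range of the first submatrix in Definition 6.1. Since $3c\subseteq3t$ for each child $c$, we have $\mathcal U_t\subseteq\bigoplus_c\mathcal U_c$. Let $X_t$ be an orthonormal basis, extended by zero to $\mathbb C^M$, for the orthogonal complement of $\mathcal U_t$ in this sum, or in $\mathbb C^{I_t}$ if $t$ is a leaf. As $\mathcal U_{\rm root}=0$, the matrix $X=[X_t]_t$ is unitary. Moreover:

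(a) $X_t$ has $O(k)$ columns and is supported in $t$, and $X_t^*A$ vanishes outside $3t$.

(b) If $u$ is a box on a finer level than $t$, then the restriction to $u$ of each column of $X_t$ lies in $\mathcal U_u$.

Define $\mathcal V_t$ and $Y_t$ in the same way from $A^*$, and put $T=X^*AY$.

Next we sort the boxes into types. Let $n=2d+1$, and let $g$ be the least integer with $2^g>3n$. For $i=0,\dots,n-1$, grid $i$ consists of the dyadic cubes of $\mathbb R^d$ translated by $(i/n)(1,\dots,1)$; we call these *cells*. Since $n$ is odd, parallel cell boundaries on level $j\ge0$ that belong to different grids are at least $2^{-j}/n$ apart.

For a box $t$ on level $l\ge g$, the side of $3t$ is less than $2^{-(l-g)}/n$. In each coordinate direction, it therefore meets level-$(l-g)$ boundaries of at most one grid. So for all but at most $d$ grids, $3t$ lies in a single cell on level $l-g$. Call the set of exceptional grids the *type* of $t$, and take it to be empty if $l<g$. There are $\sum_{j\le d}\binom nj=4^d$ possible types.

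Let $X^\sigma$ and $Y^\sigma$ collect the bases of type $\sigma$, and put $T^{\sigma\sigma'}=(X^\sigma)^*AY^{\sigma'}$. This is a submatrix of $T$, so its norm is at most $\|A\|$. We show that it has HBS rank $O(k)$.

Choose a grid outside $\sigma\cup\sigma'$, which is possible as $n>2d$. Form a tree from a root and those cells of this grid on levels $0,\dots,\lambda-g$ that meet $[0,1)^d$. For each box $t$ of type $\sigma$ or $\sigma'$, add a leaf holding the rows and columns of $T^{\sigma\sigma'}$ indexed by $t$. If $t$ is on level $l\ge g$, attach this leaf to the level-$(l-g)$ cell containing $3t$. Otherwise attach it to the root. Every node has $O(1)$ children, and the rank bound is trivial at the added leaves.

Consider a cell $\Omega$ on level $j$, a row box $t$ attached below it, and a column box $s$ attached elsewhere. Then $3t\subseteq\Omega$. If the level of $s$ is at least $j+g$, then $3s$ lies in a different level-$j$ cell, and $X_t^*AY_s=0$ by (a) for $Y_s$. For the remaining $s$, (a) shows that $X_t^*AY_s$ depends only on the restriction of $Y_s$ to $\Omega$. By (b), the columns of all these restrictions lie in the restriction of $\bigoplus_u\mathcal V_u$, where $u$ ranges over the at most $(2^g+1)^d$ boxes on level $j+g$ that meet $\Omega$. The off-diagonal block row at $\Omega$ thus has rank $O(k)$. The block column is treated symmetrically.

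Finally, with all blocks indexed by the pairs $(\sigma,\sigma')$, put
$$B_3=2^{-d}[X^\sigma]_{(\sigma,\sigma')},\qquad B_2=\operatorname{diag}(T^{\sigma\sigma'}),\qquad B_1^*=2^{-d}[Y^{\sigma'}]_{(\sigma,\sigma')}.$$
Then $B_3B_3^*=I$, $B_1^*B_1=I$, and $4^dB_3B_2B_1=XTY^*=A$. For $B_2$, join the trees above under a new root. The depth is at most $\max\{2,\lambda-g+3\}\le\lambda+1$.

For $B_3$, use the tree of boxes, placing all copies of $X_t$ in $t$ if $t$ is a leaf and in an added leaf under $t$ otherwise. Columns placed in the subtree of a box $u$ vanish outside $u$. All other columns restrict on $u$ to elements of $\mathcal U_u$, by (a) and (b). Hence the HBS rank is $O(k)$. The same argument applies to $B_1^*$. ∎

**Theorem 6.3.** *Every FMM matrix of rank $k$ with $\|A\|=1$ has an $O(\lambda)$-stable exact embedding with $O(2^{d\lambda}k)$ rows and $O(k)$ nonzeros per row and column. In particular, $\kappa(\mathbf A)=O(\lambda\kappa(A))$ if $A$ has full column rank.*

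*Proof.* Apply Theorem 3.3 to a minimal orthonormal representation of each $B_j$, and denote the resulting matrices by $F_j,G_j,P_j,S^{(j)},W^{(j)}$. Stack the residuals
$$e^{(j)}=F_jw_{j-1}+G_jz_j-P_jw_j\quad(j=1,2,3),\qquad w_0=4^dx,\quad w_3=b,$$
with auxiliary unknowns $z=(z_1,w_1,z_2,w_2,z_3)$, as $e=Fx+Gz-Pb$. The matrix $[G\ \ P]$ is block triangular with invertible diagonal blocks, and $e=0$ forces $b=Ax$, so (2.4) holds. With $\eta=1/32$, put
$$S=\operatorname{diag}\left(\eta^2S^{(1)},\ \ \eta(S^{(2)}-\eta F_2F_2^*),\ \ S^{(3)}-\eta F_3F_3^*\right).$$
Each column of $F_j$ is supported on one leaf, so $S$ still has one diagonal block per node. Taking $W$ with the same blocks gives the stated size and sparsity. By (3.6), $\eta F_jF_j^*\preceq\frac12S^{(j)}$. The $j$th part of $S$ therefore lies between $\eta^2S^{(j)}$ and $S^{(j)}$, and the third is at least $\frac12S^{(3)}$.

On $\ker G^*$ we have $G_j^*\mu^{(j)}=0$ for all $j$ and $P_j^*\mu^{(j)}=F_{j+1}^*\mu^{(j+1)}$ for $j=1,2$. By (3.1) for each factor, $S[\mu]$ telescopes to $\|P_3^*\mu^{(3)}\|^2=\|P^*\mu\|^2$. The embedding is thus exact by Lemma 3.1.

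From (3.6), $\|\mathbf P\|\le2$ and $\|\mathbf A\|=O(\sqrt\lambda)$. Let $\rho=\|We\|$. Then
$$\|B_jw_{j-1}-w_j\|\le\|W^{(j)}e^{(j)}\|\le\rho,$$
so $\|w_j\|\le4^d\|x\|+2\rho$ for $j\le2$. Applying (3.7) to each factor gives $\|(x,z)\|=O(\sqrt\lambda)(\|x\|+\rho)$. This is (4.2) with $K=O(\lambda)$, and the last claim follows from Theorem 4.2. ∎

With $N=2^{d\lambda}$ and one point in each leaf box, (5.1) is an FMM matrix of rank one. By Theorem 5.1, the factor $\lambda$ is therefore optimal here as well when $k$ is bounded.

## 7. Generalizations and conclusions

We have shown that the equality constraints in the sparse form of an HBS least squares problem can be replaced exactly by finite local weights. For normalized orthonormal representations, the condition number and backward error grow by at most a constant times the tree depth. For bounded sparsity, a logarithmic loss in condition number cannot be avoided in general.

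Because (1.2) holds for all $x$ and $b$, the weights need not be recomputed when the problem is modified in the following ways:

- A penalty or constraint on $x$, such as Tikhonov regularization or nonnegativity, carries over unchanged.
- New rows $C$ are appended as $[C\ \ 0]$, and new columns $B$ as $\mathbf PB$.
- A column is deleted by dropping it, and row $i$ by appending the $i$th column of $\mathbf P$.

The updating and downdating problems of [11] are thus also free of equality constraints.

Lemma 3.1 applies to other fast algorithms too. Suppose that $A=B_m\cdots B_1$, where each $B_j$ is a contraction that is block diagonal up to permutations, as in a scaled butterfly factorization. For the residuals $B_jw_{j-1}-w_j$ with $w_0=x$ and $w_m=b$, take
$$S^{(j)}=\frac{jI-(j-1)B_jB_j^*}{m}\succeq\frac Im.$$
On $\ker G^*$ we have $\mu^{(j-1)}=B_j^*\mu^{(j)}$, so the quadratic form telescopes and these local weights are exact.

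Several matters remain open. We have not tested the method numerically or analyzed rounding errors in the computation of the weights. Theorem 6.3 is restricted to uniform trees, its constants grow rapidly with $d$, and it does not bound the cost of factoring the resulting sparse matrix. Finally, Theorem 5.1 is a worst-case statement, and the best conditioning attainable for a given kernel matrix may be smaller.

## References

[1] M. Adlers and Å. Björck, *Matrix stretching for sparse least squares problems*, Numer. Linear Algebra Appl., 7 (2000).

[2] J. L. Barlow and U. B. Vemulapati, *A note on deferred correction for equality constrained least squares problems*, SIAM J. Numer. Anal., 29 (1992).

[3] G. Beylkin, R. Coifman, and V. Rokhlin, *Fast wavelet transforms and numerical algorithms I*, Comm. Pure Appl. Math., 44 (1991).

[4] T. M. Chan, *Approximate nearest neighbor queries revisited*, Discrete Comput. Geom., 20 (1998).

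[5] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals, *A fast solver for HSS representations via sparse matrices*, SIAM J. Matrix Anal. Appl., 29 (2006).

[6] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984).

[7] C. Van Loan, *On the method of weighting for equality-constrained least-squares problems*, SIAM J. Numer. Anal., 22 (1985). (The origin of the iteration refined in [2].)

[8] A. Gillman, P. M. Young, and P.-G. Martinsson, *A direct solver with O(N) complexity for integral equations on one-dimensional domains*, Front. Math. China, 7 (2012).

[9] J. F. Grcar, *Matrix stretching for linear equations*, Sandia report SAND90-8723 (1990), arXiv:1203.2377.

[10] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[11] K. L. Ho and L. Greengard, *A fast semi-direct least squares algorithm for hierarchically block separable matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), arXiv:1212.3521.

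[12] T. P. Hytönen, *The sharp weighted bound for general Calderón–Zygmund operators*, Ann. of Math., 175 (2012).

[13] C. Langbort, R. S. Chandra, and R. D'Andrea, *Distributed control design for systems interconnected over an arbitrary graph*, IEEE Trans. Automat. Control, 49 (2004).

[14] C. R. Rao, *Least squares theory using an estimated dispersion matrix and its application to measurement of signals*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., vol. 1, 1967.

[15] J. Scott and M. Tůma, *Sparse stretching for solving sparse-dense linear least-squares problems*, SIAM J. Sci. Comput., 41 (2019).

[16] D. Sushnikova and I. V. Oseledets, *Preconditioners for hierarchical matrices based on their extended sparse form*, arXiv:1412.1253.

[17] D. Sushnikova and I. V. Oseledets, *Simple non-extensive sparsification of the hierarchical matrices*, arXiv:1705.04601.

[18] K. Tang and J. Lai, *Beyond sparsity: Quantum block encoding for dense matrices via hierarchically low rank compression*, arXiv:2602.09745.

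[19] H. Wilber, E. N. Epperly, and A. H. Barnett, *Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares*, arXiv:2404.13223.

[20] J. C. Willems, *Dissipative dynamical systems, part I: General theory*, Arch. Rational Mech. Anal., 45 (1972).

[21] Y. Xi, J. Xia, S. Cauley, and V. Balakrishnan, *Superfast and stable structured solvers for Toeplitz least squares via randomized sampling*, SIAM J. Matrix Anal. Appl., 35 (2014).
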